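# Fitzpatrick Functions of Every Order in Nearly Quadratic Expected Time

Claude

*Autonomous unpublished manuscript*

For an operator on the real line whose graph has $m$ points, Gardiner and Lucet compute the Fitzpatrick function of order $n$ on an $m\times m$ grid in $O(nm^2)$ time. We replace the factor $n$ with a fixed power of $\log(mn)$. The operator need not be monotone, and the same bound holds for operators on the plane. Our algorithm is randomized: its output is always exact, and the bound is on the expected number of arithmetic operations. For finite monotone operators on the line with sorted data, we also evaluate the function of infinite order on a grid in linear time.

2020 Mathematics Subject Classification: 47H05, 52B55, 15A80, 68W20

## Introduction

Fitzpatrick functions represent operators by convex functions [12]. Their versions of order $n$ characterize $n$-cyclic monotonicity [5], and the limit as $n\to\infty$ yields antiderivatives [6]. When the operator is finite but not cyclically monotone, the sequence never becomes constant, so arbitrarily large orders give new functions.

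Gardiner and Lucet [13, Proposition 2.8] evaluate the function $F_{A,n}$ of an $m$-point operator on $\mathbb R$, on a grid of size $N=N_xN_{x^*}$, in $O(nm^2+mN_{x^*}+N)$ time. The task reduces to computing a max-plus power of a dense $m\times m$ matrix, so other known methods also apply. Repeated squaring costs $O(m^3\log n)$, and the recent subcubic products [4, 8] lower that exponent slightly. Nishida's expansion of large powers [16] takes cubic time on dense matrices. For a *monotone* operator on the *line* the matrix has the Monge property, and squaring with the algorithm of [3] costs only $O(m^2\log n)$. That property is not available for general operators on the line, or for monotone operators on the plane.

Our main result, Theorem 3.7, computes $F_{A,n}$ for every finite operator on $\mathbb R$ and every finite order in expected time
$$O\big(m^2\log^{C}(mn)+N\big),$$
where $C$ is an absolute constant. On $\mathbb R^2$ the bound is $O((m^2+N)\log^C(mn))$. Both match the output size, up to the logarithmic factor, in the case $N=m^2$ emphasized in [13]. In that case we also obtain a bound subcubic in $m$ in every fixed dimension. The extension beyond the line was left as future work in [13].

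Several ingredients are borrowed. Hitting long paths with few vertices goes back to Ullman and Yannakakis [17]. We adapt the deterministic hierarchy of Karczmarz and Sankowski [14], together with the alternation between sources and targets that they credit to Bernstein. As noted in [18], such hitting sets do not suffice for walks of prescribed length, which may visit few vertices. To handle repetitions we use the support bound of Eisenbrand and Shmonin [11], with lexicographic witnesses as in Deng, Mao and Zhong [10]. Pruning searches performed in random order is an idea of Cohen [9]. Our main step, Algorithm 3.1, combines it with geometric searching to extend a walk by many arcs at once while shortening a repeated cycle at its other end.

Section 1 collects the tools, Section 2 describes optimal walks, and Section 3 presents the algorithm. Section 4 treats the infinite order, and Section 5 contains concluding remarks.

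## 1. Preliminary

The dimension $d$ is fixed. The operator $A:\mathbb R^d\rightrightarrows\mathbb R^d$ has graph $\{(\alpha_v,\alpha_v^*) : v\in V\}$, where $V=\{1,\dots,m\}$ and $m\ge2$. A grid is a product $X_x\times X_{x^*}$ of nonempty finite subsets of $\mathbb R^d$, of size $N=N_xN_{x^*}$. When $d=1$ both factors are given sorted.

We charge unit cost for arithmetic and comparisons on reals, for arithmetic on integers of $O(\log(mn))$ bits, and for random bits. The notation $\tilde O$ hides a fixed power of $\log(mn)$. Put
$$M(u,v)=\langle\alpha_v-\alpha_u,\alpha_u^*\rangle .$$

**Definition 1.1 ([5]).** For $n\ge2$,
$$F_{A,n}(x,x^*)=\max_{v_0,\dots,v_{n-2}\in V}\Big[\langle\alpha_{v_0},x^*\rangle+\sum_{i=1}^{n-2}M(v_{i-1},v_i)+\langle x-\alpha_{v_{n-2}},\alpha^*_{v_{n-2}}\rangle\Big],$$
and $F_{A,\infty}=\sup_nF_{A,n}$.

A *walk* of length $h$ is a sequence $(v_0,\dots,v_h)$ in $V$, and its weight is $\sum_i M(v_{i-1},v_i)$. Let $M^h(u,v)$ be the largest weight of a walk of length $h$ from $u$ to $v$, with $M^0(u,v)=-\infty$ for $u\ne v$. Writing $k=n-2$, we have
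$$F_{A,n}(x,x^*)=\max_{u,v\in V}\big[\langle\alpha_u,x^*\rangle+M^k(u,v)+\langle x-\alpha_v,\alpha_v^*\rangle\big].\tag{1}$$

**Fact 1.2 ([15]).** *The maximum of $m$ affine functions on $\mathbb R$ with sorted slopes can be evaluated at $r$ sorted points in $O(m+r)$ time.*

**Fact 1.3 ([7] for $d\le2$; [1, 2] for $d\ge3$).** *A set of at most $m$ affine functions on $\mathbb R^d$ can be maintained under insertions, deletions, and queries for a function that is largest at a given point. The amortized time per operation is polylogarithmic in $m$ if $d\le2$. It is $O(m^{1-2/(\lceil d/2\rceil+1)+\varepsilon})$ if $d\ge3$, for any fixed $\varepsilon>0$.*

Ties can be resolved by any prescribed order on the stored items, at a further logarithmic cost. Keep the items in a weight-balanced tree sorted by that order, with one such structure at each node [19], and descend the tree.

Thus, for a changing set of pairs $(v,y_v)$ and a given $u$, we can maximize either $M(u,v)+y_v$ or $y_v+M(v,u)$ over $v$. We call each of these operations, and each unit-cost operation, a *step*. The same steps are available for the transpose of $M$.

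**Fact 1.4 (greedy hitting set; see [14, Lemma 8]).** *Given at most $m^2$ nonempty subsets of $V$, each of size at least $r$, a set of size $O((m/r)\log m)$ meeting all of them can be found in time nearly linear in $m$ plus their total size.*

Let $\mathcal T(u,L)$ be the tree with root $(u,0)$ and further nodes $(v,h)$, for $v\in V$ and $1\le h\le L$. The parent of $(v,h)$ is $(w,h-1)$, where $w$ is the least maximizer of $M^{h-1}(u,w)+M(w,v)$. The tree and the values $M^h(u,v)$ are computed in $O(mL)$ steps.

The walks read from the root of such a tree are called *canonical*. Among the heaviest walks with given ends and length, the canonical one is lexicographically least when read backwards. Hence every subwalk of a canonical walk is canonical.

## 2. Optimal Routes

Since $M^0$ is known, we assume $k\ge1$ and put $q=\lfloor\log_2(k+1)\rfloor$. We first assign to each vertex a *level* $\ell(v)$, which determines how much work is spent on it. A walk has a *short return* if some vertex $v$ occurs at two positions at most $\ell(v)$ apart.

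**Lemma 2.1.** *In $\tilde O(m^2)$ steps one can compute powers of two $\ell(v)\ge1$, with $\Lambda:=\sum_v\ell(v)=\tilde O(m)$, that have the following property. If $L$ is a power of two, any $L$ consecutive positions of a canonical walk without short return contain a vertex of level at least $L$.*

*Proof.* Let $L$ be a power of two. Every walk of length $L$ satisfies one of the following.

(a) It has more than $L/2$ distinct vertices.

(b) For some power of two $g\le L$, at least $g/(4\log_2(2L))$ distinct vertices recur within $g$ positions.

Indeed, if (a) fails, at least $L/2$ positions are followed by a later occurrence of their vertex. For some $g$, at least $L/(2\log_2(2L))$ of them have the next occurrence at a distance in $(g/2,g]$. One vertex accounts for at most $2L/g$ of these positions, which gives (b).

Set $S_1=V$. Given $S_L$, list the canonical walks of length $L$ that start in $S_L$. By Fact 1.4, choose $S_{2L}$ to meet those of type (a). For each $g$, choose $S_{L,g}$ to meet the sets of recurring vertices of the remaining walks that satisfy (b) with this $g$. Then
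$$|S_L|=\tilde O(m/L),\qquad |S_{L,g}|=\tilde O(m/g),$$
and $S_L=\emptyset$ for $L\ge4m$. Each $L$ costs $\tilde O(|S_L|mL)=\tilde O(m^2)$ steps. Let $\ell(v)$ be the largest of the numbers $L$ with $v\in S_L$ and the numbers $g$ with $v$ in some $S_{L,g}$. Then $\Lambda=\tilde O(m)$.

We show by induction that any $L$ consecutive positions of a canonical walk without short return meet $S_L$. This is clear for $L=1$. Among $2L$ consecutive positions, the first $L$ contain a vertex of $S_L$. The subwalk of length $L$ starting there was listed. It is of type (a), since otherwise a vertex of some $S_{L,g}$ would give a short return. So it meets $S_{2L}$. □

**Definition 2.2.** A *loop based at $v$* is a pair $e=(v,c)$ with $1\le c\le\ell(v)$. It has length $c$ and weight $M^c(v,v)$. A *route* consists of a walk, called its *skeleton*, and nonnegative integer multiplicities $\mu_e$, which vanish unless $e$ is based at a vertex of the skeleton. The length $|Y|$ and the weight of a route $Y$ are those of its skeleton plus those of its loops, counted with multiplicity.

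We fix an order on the loops. The *label* of a route is the vector $(\text{weight},\mu)$, and labels are compared lexicographically. A route is *optimal* if its label is largest among the routes with the same ends and length.

Each route expands into a walk of the same length and weight, and each walk is a route. So an optimal route of length $\tau$ from $s$ to $t$ has weight $M^\tau(s,t)$. Labels add under concatenation, which gives

$$\text{if a concatenation of routes is optimal, then so is each of its factors.}\tag{2}$$

In particular, removing copies of loops based at an end preserves optimality, because these copies form a route with a one-vertex skeleton.

**Lemma 2.3.** *Any two vertices are joined by an optimal route $\Pi$ of length $k$, with skeleton $(v_0,\dots,v_H)$, that has the following properties.*

(i) *It uses at most $q$ distinct loops. Each is attached to one position carrying its base vertex, and these positions cut the skeleton into at most $q+1$ subwalks, called stretches.*

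(ii) *If $L$ is a power of two, any $L$ consecutive positions of a stretch contain a vertex of level at least $L$.*

*Proof.* Take an optimal route. If it uses more than $q$ loops, then two different subsets of them have the same total length, because $2^{q+1}>k+1$. Let $z$ be the difference of their indicator vectors. Both $\mu+z$ and $\mu-z$ define routes with the same ends and length. Their labels are distinct and average to the given label, so one of them is larger. This contradiction proves (i), with any choice of attachments.

Each stretch is a heaviest walk for its ends and length. Replace it by the canonical one, which leaves the label unchanged. Suppose a stretch returns to $v$ after $c\le\ell(v)$ arcs. Delete these arcs and add one copy of $(v,c)$. All base vertices are still visited, the weight does not decrease, and $\mu$ increases. This is impossible, so Lemma 2.1 gives (ii). □

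Fix such a route $\Pi$. Let $\Pi[a,b]$ consist of $(v_a,\dots,v_b)$ and all loops attached in $[a,b]$. A *part on $[a,b]$* is obtained from $\Pi[a,b]$ by possibly lowering the multiplicities of loops attached at $a$ or $b$. By (2), every part is optimal.

Let $T$ be a power of two. A loop $e=(v,c)$ of $\Pi$ is *$T$-heavy* if $\mu_ec\ge8T$. A position $a$ is a *$T$-anchor* if $\ell(v_a)\ge T$ or a $T$-heavy loop is attached at $a$.

Every position is a $1$-anchor. Let $T^*$ be the largest power of two not exceeding $k$ for which an anchor exists. For $T\le T^*$, let $a_T$ and $b_T$ be the first and last $T$-anchors. The intervals $[a_T,b_T]$ grow as $T$ decreases, and $[a_1,b_1]=[0,H]$.

**Lemma 2.4.** *We have $|\Pi[a_T,b_T]|\ge k-12qT$ for $T\le T^*$, and $k\le20qT^*$.*

*Proof.* An interval without a $T$-anchor has at most $(q+1)T$ positions by Lemma 2.3, and each loop attached in it contributes less than $8T$ to the length. So the length outside $[a_T,b_T]$ is at most $2(q+1)T+8qT\le12qT$.

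If $2T^*>k$, the second claim is clear. Otherwise there is no $2T^*$-anchor, and $k\le2(q+1)T^*+16qT^*\le20qT^*$. □

## 3. Numerical Computation

We compute $M^k$ by growing parts outwards, storing only routes whose length is near one of a few checkpoints. Put
$$\Theta=\{k-iT:\ T\le k\text{ a power of two},\ 0\le i\le35q\},$$
$$I_s=\{\tau\in\{0,\dots,k\}:\ |\tau-\theta|\le\ell(s)\text{ for some }\theta\in\Theta\}.$$
Then $|\Theta|=O(q^2)$ and $|I_s|=\tilde O(\ell(s))$. We keep a table with one slot $(s,t,\tau)$ for each $s,t\in V$ and $\tau\in I_s\cup I_t$. It has $\tilde O(m^2)$ slots.

Only the ends, length and label of a route are recorded, with $\mu$ as a sparse list. When we say that a route is stored or submitted, we refer to these data.

Suppose a route uses a loop $e$ of length $c$ based at one of its ends. Its *$(e,\theta)$-fold* is obtained by changing $\mu_e$ so that the length lies in $(\theta-c,\theta]$. The fold is defined only when the new multiplicity is positive.

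To *submit* a route, we discard it if it uses more than $q$ distinct loops. Otherwise we consider the route and all its folds with $\theta\in\Theta$. Each is written to its slot, provided the slot exists and is empty or holds a smaller label. A submission costs $\tilde O(1)$ steps. Once stored, an optimal route is never replaced.

### Appending many arcs

Fix $s\in V$, $\theta\in\Theta$, a power of two $L$, and $1\le j\le q$. A *seed* is a stored route $\sigma$ from $s$ to a vertex $u$ with $\ell(u)\ge L$, whose $j$-th used loop has the form $e=(s,c)$ and satisfies
$$\theta-c<|\sigma|\le\theta,\qquad \mu_ec\ge2L+c.\tag{3}$$
The vertex $u$ and the loop $e$ depend on the seed. There are at most $m\ell(s)$ seeds. We list them once and number them.

For a node $\nu=(v,h)$ of $\mathcal T(u,2L)$, append the tree path to $\sigma$ and take the $(e,\theta)$-fold. By (3) the fold is defined. We call it the *candidate* $[\sigma,\nu]$. It uses the same loops as $\sigma$. Its *key* is
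$$(\text{label},\,-h,\,\text{number of }\sigma),$$
ordered lexicographically. Its *cell* is the pair formed by its last vertex and its length. There are $m\ell(s)$ possible cells, and distinct candidates in a cell have distinct keys.

We cannot afford to list all candidates, so we restrict the nodes. Mark the nodes $(v,h)$ with $\ell(v)\ge c$, and consider the subtree formed by the root, the marked nodes and their ancestors. A node of this subtree is *essential* if it is the root, is marked, has at least two children in the subtree, or has a sibling in the subtree. If an essential node $\nu$ has exactly one child in the subtree, let $\nu^+$ be its first essential proper descendant.

For the seed $\sigma$, an essential node $\nu=(v,h)$ makes the following *offers*.

* If $h<2L$, then for each $w\in V$ we append the arc $(v,w)$ to $[\sigma,\nu]$ and take the $(e,\theta)$-fold. The key $(\text{label},-h-1,\text{number of }\sigma)$ of this route is offered to its cell.
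* If $\nu^+$ is defined, the key of $[\sigma,\nu^+]$ is offered to its cell.

Every offer is at most the key of some candidate of $\sigma$ in the same cell. Offers will be handled implicitly.

**Algorithm 3.1 (Jump).**

*Input:* $s,\theta,L,j$ and the table.

1. List the seeds. Give each cell a finite *threshold* smaller than every possible offer.
2. For each seed $\sigma$, in uniformly random order:
   1. *Activate* the root of its tree.
   2. While an offer of an active node exceeds the threshold of a cell not yet hit by $\sigma$, declare that cell *hit*. Among the essential nodes $\nu$ with $[\sigma,\nu]$ in that cell, if there are any, activate the one with the largest key.
   3. Submit $[\sigma,\nu]$ for every active node $\nu$.
   4. Raise the threshold of each hit cell to the largest offer made to it by an active node. Deactivate all nodes.

**Lemma 3.2.** *Let $Z$ be an optimal route with $|Z|\ge\theta+2L$. Assume that $Z$ is obtained from a seed by appending at most $2L$ arcs and adding copies of that seed's loop $e=(s,c)$, and that $Z$ ends at a vertex $t$ with $\ell(t)\ge c$. Then, for every order of the seeds, Algorithm 3.1 submits the $(e,\theta)$-fold of $Z$.*

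*Proof.* The fold is defined by (3) and optimal by (2). The given seed has a candidate in its cell with at least its label. Hence the candidate $[\sigma,\nu]$ of largest key in that cell has exactly this label. In particular, the $j$-th loop of $\sigma$ is $e$, and $\nu=(t,h)$ is marked.

We claim that, for every ancestor $\nu'=(v,h')$ of $\nu$, the candidate $[\sigma,\nu']$ has the largest key in its own cell. Let $P$ be the tree path from $\nu'$ to $\nu$. The route $[\sigma,\nu']$ followed by $P$ differs from $[\sigma,\nu]$ only in the multiplicity of $e$, and its length is at most $\theta+2L\le|Z|$. Adding copies of $e$ therefore gives a route with the ends, length and label of $Z$. By (2), $[\sigma,\nu']$ is optimal.

Suppose a candidate $[\sigma'',(v,h'')]$ in the same cell has a larger key. It must have the same label. So its $j$-th loop is also $e$, and either $h''<h'$, or $h''=h'$ and $\sigma''$ has the larger number. The candidate $[\sigma'',(t,h''+h-h')]$ then exists and lies in the cell of $[\sigma,\nu]$. Its label is at least that of the fold of $[\sigma'',(v,h'')]$ followed by $P$, which is the label of $[\sigma,\nu]$. So its key exceeds that of $[\sigma,\nu]$. This contradiction proves the claim.

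Let $\nu_0,\dots,\nu_r=\nu$ be the essential nodes on the path from the root to $\nu$. When $\sigma$ is processed, each threshold is either initial or an offer of another seed. By the claim, the key of $[\sigma,\nu_i]$ exceeds the threshold of its cell.

The node $\nu_{i+1}$ is either a child of $\nu_i$ or equal to $\nu_i^+$. In both cases $\nu_i$ offers the key of $[\sigma,\nu_{i+1}]$. So if $\nu_i$ is active, that cell is hit, and by the claim the node activated there is $\nu_{i+1}$. The root is active, so $\nu$ becomes active. □

**Lemma 3.3.** *After a preprocessing of $\tilde O(m^2)$ steps, shared by all calls, Algorithm 3.1 takes $\tilde O(m\ell(s))$ expected steps.*

*Proof. Preprocessing.* Build $\mathcal T(u,2L)$ for all $u$ and all powers of two $L\le\ell(u)$. Store preorder numbers, and pointers to the ancestors at distances $1,2,4,\dots$. This costs $\tilde O(m\Lambda)$ steps.

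For each tree and each $c\le\max_v\ell(v)$, find the essential nodes and the pointers $\nu^+$. The branching nodes of the subtree are among the lowest common ancestors of marked nodes consecutive in preorder, and their children are found by ancestor queries. The number of essential nodes is linear, and the cost nearly linear, in the number of marked nodes. Summed over $c$, one tree has at most $(2L+1)\Lambda$ marked nodes. The total over all trees is $O(\Lambda^2)=\tilde O(m^2)$.

Group the essential nodes $(v,h)$ by $(v,h\bmod c)$. For each group, store the upper convex hull of the points $(h,M^h(u,v))$. For a given seed, the essential nodes belonging to a cell form one group. The node of largest key maximizes
$$M^h(u,v)-\frac hc\,M^c(s,s),$$
with ties going to the least $h$. Binary search on the hull finds it.

*Processing one seed.* For each length $\tau$, keep the thresholds of the cells $(w,\tau)$ in a structure of Fact 1.3. The $m$ offers of the first kind made by a node $(v,h)$ go to cells of one common length. They differ only in their weights, which equal $M(v,w)$ plus a constant.

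Maximize $M(v,w)$ minus the threshold weight, resolving ties in favor of the threshold whose remaining components are least. If the offer does not exceed the threshold of the returned cell, none of the $m$ offers exceeds the threshold of a cell in the structure. We delete cells when they are hit. If $\sigma$ hits $r$ cells, lines 2.1–2.3 then cost $\tilde O(1+r)$ steps.

For line 2.4, reinsert these cells and go through the active nodes in a fresh random order, now raising each exceeded threshold immediately. Only hit cells change. Each changes $\tilde O(1)$ times in expectation, since a random permutation has logarithmically many records on average.

*Counting hits.* Fix a cell. Between two seeds, let $D$ be the set of unprocessed seeds that would hit this cell if processed next. The *value* of such a seed is the largest offer it would make there.

Thresholds only increase. Hence the set of nodes that a given seed would activate only shrinks, its value never increases, and $D$ never gains an element.

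Condition on the past and on the next seed belonging to $D$. That seed is uniform in $D$, and the threshold becomes its value. Only seeds of larger value can remain in $D$. So each hit reduces $|D|$ to at most half its size with probability at least $1/2$. The cell is therefore hit $O(\log(m\ell(s)))$ times in expectation. Summing over cells and seeds completes the proof. □

### The main algorithm

**Algorithm 3.4 (Max-plus power).**

*Input:* $\operatorname{gph}A$ and $k$. *Output:* $M^k$.

Compute the levels and the loop weights, and perform the preprocessing of Lemma 3.3 for $M$ and its transpose. Submit every route with a one-vertex skeleton and either no loop or a single copy of one loop. Then repeat the following *round* $C_0q^3$ times, where $C_0$ is a sufficiently large absolute constant.

1. Resubmit every route stored at the start of the round.
2. For every route stored in a slot $(s,t,\tau)$ with $\tau\in I_s$, every loop based at $t$, and every $2^i\le k$, submit the route with $2^i$ further copies of that loop.
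3. For every $s$, go through $\tau\in I_s$ in increasing order. For every $t$, submit the route of largest label obtained by appending an arc $(v,t)$ to the route in a slot $(s,v,\tau)$.
4. Run Algorithm 3.1 for all $s\in V$, $\theta\in\Theta$, $j\le q$ and powers of two $L\le k$.
5. Perform lines 2–4 in the reverse direction, extending routes at their first vertex by means of the transpose of $M$.

Return the weights in the slots $(s,t,k)$.

The next lemma shows that an anchor at one end of a part allows the other end to advance. It refers to a fixed route $\Pi$ from Lemma 2.3.

**Lemma 3.5.** *Let $T\le k$, let $a$ be a $T$-anchor, and let $a\le b\le b'$. If $\ell(v_a)<T$, let $e$ be a $T$-heavy loop attached at $a$. Suppose that a part $Y$ on $[a,b]$ has been submitted, and that*

* *$|Y|\ge k-32qT$;*
* *$Y$ differs from $\Pi[a,b]$ only in loops attached at $b$;*
* *$Y$ uses $e$ if $\ell(v_a)<T$.*

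*Then within $O(q^2)$ rounds a part $Y'$ on $[a,b']$ is submitted. If $\ell(v_a)\ge T$, then $Y'=\Pi[a,b']$. Otherwise $Y'$ is $\Pi[a,b']$ with copies of $e$ of total length at most $4T$ removed.*

*Proof.* Put $s=v_a$. We pass from $Y$ to $\Pi[a,b']$ by alternately completing the loops at the current last position and appending the next portion of a stretch. Writing the missing multiplicities in binary, we complete all loops in $O(q^2)$ moves, each adding $2^i$ copies of one loop. All intermediate routes are parts, so they are optimal and use at most $q$ loops.

*Case 1: $\ell(s)\ge T$.* The set $I_s$ contains every length from $|Y|$ to $k$, so each intermediate part is stored when it is submitted. Line 2 performs a loop move, and one pass of line 3 appends a whole portion of a stretch. The claim follows.

*Case 2: $\ell(s)<T$.* Write $e=(s,c)$, so that $c\le\ell(s)<T$. Give $e$ its full multiplicity in $Y$ and in all intermediate parts. Call such a part $Z$ *reached* if it has been submitted with some positive multiplicity of $e$. The first one is reached by hypothesis.

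For a reached $Z$, choose $\theta\in\Theta$ with
$$|Z|-3T<\theta\le|Z|-2T.$$
This is possible because $32q+3\le35q$. The $(e,\theta)$-fold $Z_\theta$ removes copies of $e$ of total length less than $3T+c\le4T$, and so leaves copies of total length more than $4T$. Thus $Z_\theta$ is a part, and it is stored. One further round reaches the result of any of the following moves.

(a) *Add $2^i$ copies of a loop at the last position.* Line 2 does this to $Z_\theta$.

(b) *Append at most $\ell(s)$ arcs of a stretch.* Line 3 does this to $Z_\theta$. The intermediate routes are parts, and their lengths lie in $I_s$.

(c) *Append at most $2L$ arcs of a stretch, from a vertex of level at least $L$ to a vertex of level at least $\ell(s)$, where $L\le T$ is a power of two.* Since $4T\ge2L+c$, the route $Z_\theta$ is a seed for the appropriate $j$. The extended part has length at least $|Z|\ge\theta+2L$, so Lemma 3.2 applies.

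It remains to cover a portion $[p,p']$ of a stretch by few moves. For each power of two $L$ with $\ell(s)\le L\le T$, let $P_L$ be the set of its positions whose vertex has level at least $L$. By Lemma 2.3(ii), $P_L$ meets any $L$ consecutive positions of $[p,p']$. Cut $[p,p']$ into blocks of $T$ positions, the last possibly incomplete. Take as *breakpoints*:

* the positions $p$ and $p'$;
* the first and last elements of each nonempty $P_L$;
* one element of $P_T$ from each complete block.

Let $z<z'$ be consecutive breakpoints. If one of them is outside $P_{\ell(s)}$, it is $p$ or $p'$. Then $z'-z<\ell(s)$ and move (b) applies.

Otherwise put $L=\min\{\ell(v_z),T\}$. We show that $z'-z\le2L$, so that move (c) applies. Suppose that at least $2L$ positions lie strictly between $z$ and $z'$. If $L=T$, they contain a complete block and hence a breakpoint, which is impossible.

If $L<T$, then $z\notin P_{2L}$, so $z$ is the first or last element of some $P_{L'}$ with $L'\le L$. An element of $P_{2L}\subset P_{L'}$ lies strictly between $z$ and $z'$. Thus $z$ is the first element of $P_{L'}$, and the first element of $P_{2L}$ lies strictly between $z$ and $z'$. This is again impossible.

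There are at most $q+1$ portions, of total length at most $32qT$, and $O(q)$ values of $L$. So $O(q^2)$ moves reach $Z=\Pi[a,b']$. The stored part $Y'=Z_\theta$ is then submitted by line 1. □

The proof uses only Lemma 2.3 and the optimality of parts, and both are preserved by reversal. By line 5, the mirror image of Lemma 3.5 also holds. Note that $Y'$ always uses every loop of $\Pi[a,b']$.

**Proposition 3.6.** *Algorithm 3.4 always returns $M^k$, and takes $\tilde O(m^2)$ expected steps.*

*Proof.* Fix two vertices and a route $\Pi$ joining them as in Lemma 2.3. Apply Lemma 3.5 with $T=T^*$, $a=b=a_{T^*}$ and $b'=b_{T^*}$. For $Y$ take the initially submitted route at $v_a$ with no loop, or with one copy of $e$ if $\ell(v_a)<T^*$. The length condition holds because $k\le20qT^*$.

Suppose the lemma has produced a part on $[a_T,b_T]$ with $T>1$. By Lemma 2.4, its length is at least
$$k-12qT-4T\ge k-16qT.$$
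The mirror lemma, with the $T$-anchor $b_T$, gives a part on $[a_{T/2},b_T]$. This part uses every loop of $\Pi[a_{T/2},b_T]$, lacks copies only at $b_T$, and has length at least $k-16qT=k-32q(T/2)$. Lemma 3.5, with the $T/2$-anchor $a_{T/2}$, now gives a part on $[a_{T/2},b_{T/2}]$.

At $T=1$ we are in Case 1, so the part produced is $\Pi[0,H]=\Pi$. This takes $O(q^3)$ rounds in all, whatever the random choices. The slot of $\Pi$ exists because $k\in\Theta$, and it holds the optimal weight from then on.

The preparation costs $\tilde O(m^2)$ steps by Lemmas 2.1 and 3.3; the loop weights are read from the trees built there. In one round, line 1 costs $\tilde O(m\Lambda)$, and line 2 costs
$$\tilde O\Big(\sum_s|I_s|\sum_t\ell(t)\Big)=\tilde O(\Lambda^2).$$
Line 3 costs $\tilde O(m)$ steps for each pair $(s,\tau)$, using Fact 1.3 with ties resolved by $\mu$, and hence $\tilde O(m\Lambda)$ in all. Line 4 costs $\tilde O(m\Lambda)$ expected steps by Lemma 3.3. Line 5 is symmetric. Since $\Lambda=\tilde O(m)$, the bound follows. □

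**Theorem 3.7.** *Let $A:\mathbb R^d\rightrightarrows\mathbb R^d$ be any operator whose graph has $m$ points, and let $n\ge2$ be an integer. A randomized algorithm that never errs computes $F_{A,n}$ on a grid of size $N$ in expected time*

(i) *$\tilde O(m^2)+O(N)$ if $d=1$ and the grid is sorted;*

(ii) *$\tilde O(m^2+N)$ if $d=2$;*

(iii) *$\tilde O\big((m^2+N)\,m^{1-2/(\lceil d/2\rceil+1)+\varepsilon}\big)$ for fixed $d\ge3$ and $\varepsilon>0$.*

*Proof.* Compute $M^{n-2}$ by Proposition 3.6, or directly if $n=2$. Assume $N_x\le N_{x^*}$; otherwise exchange the two maximizations in (1). For each $u$, evaluate
$$G(u,x)=\max_v\big[M^{n-2}(u,v)+\langle x-\alpha_v,\alpha_v^*\rangle\big]$$
on $X_x$, omitting infinite terms. Then, for each $x\in X_x$, evaluate $\max_u[\langle\alpha_u,x^*\rangle+G(u,x)]$ on $X_{x^*}$.

These are maxima of at most $m$ affine functions. The number of steps is
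$$O\big(m(m+N_x)+N_x(m+N_{x^*})\big)=O(m^2+N),$$
because $2mN_x\le m^2+N_x^2\le m^2+N$. When $d=1$, Fact 1.2 achieves this bound with unit-cost operations, once the slopes have been sorted. All other steps are charged according to Fact 1.3. □

Table 3.1 compares the bounds on a grid with $m^2$ points.

| Dimension | Gardiner and Lucet [13] | Squaring with [4, 8] | Theorem 3.7 (expected) |
|---|---|---|---|
| $d=1$ | $O(nm^2)$ | $O(m^{3-\varepsilon_0}\log n)$ | $\tilde O(m^2)$ |
| $d=2$ | not treated | $O(m^{3-\varepsilon_0}\log n)$ | $\tilde O(m^2)$ |
| $d=3,4$ | not treated | $O(m^{3-\varepsilon_0}\log n)$ | $\tilde O(m^{7/3+\varepsilon})$ |

Table 3.1: Cost of $F_{A,n}$ for an arbitrary finite operator, with $N_x=N_{x^*}=m$. Here $\varepsilon_0>0$ is a small constant.

## 4. Infinite Order

Let $d=1$ and let $A$ be monotone, since otherwise $F_{A,\infty}\equiv+\infty$. Gardiner and Lucet compute $F_{A,\infty}$ in $O(m^2+mN_x+N)$ time, and its restriction to $x^*=0$ in linear time [13, Proposition 2.15 and Corollary 3.7]. Their sign argument for the restriction extends to the whole grid.

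Let $a_1<\dots<a_r$ be the domain of $A$, with $a_0=-\infty$ and $a_{r+1}=+\infty$. Put $b_i^-=\min Aa_i$, $b_i^+=\max Aa_i$, and
$$U_i^+=\sum_{j=1}^{i-1}(a_{j+1}-a_j)b_j^+,\qquad U_i^-=\sum_{j=1}^{i-1}(a_{j+1}-a_j)b_{j+1}^-.$$

**Fact 4.1 ([6, Theorems 3.14 and 3.15]).** *If $a_p\le x<a_{p+1}$, then $F_{A,\infty}(x,x^*)=\max_{1\le i\le r}g_i$, where*
$$g_i=\begin{cases}a_ix^*+(x-a_p)b_p^++U_p^+-U_i^+,& i\le p,\\ a_ix^*+(x-a_{p+1})b_{p+1}^-+U_{p+1}^--U_i^-,& i>p.\end{cases}$$

**Proposition 4.2.** *For a finite monotone operator on $\mathbb R$ with sorted graph, $F_{A,\infty}$ can be computed on a sorted grid in $O(m+N)$ deterministic time.*

*Proof.* For $i<p$ we have $g_{i+1}-g_i=(a_{i+1}-a_i)(x^*-b_i^+)$. For $i>p$ we have $g_{i+1}-g_i=(a_{i+1}-a_i)(x^*-b_{i+1}^-)$. Put
$$i^+=1+|\{i<r:b_i^+<x^*\}|,\qquad i^-=1+|\{i<r:b_{i+1}^-<x^*\}|,$$
where $i$ ranges over positive integers. Both sequences $(b_i^\pm)$ are nondecreasing. So the maximum over $i\le p$ is attained at $\min\{p,i^+\}$, and the maximum over $i>p$ at $\max\{p+1,i^-\}$, whenever these ranges are nonempty.

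The sums $U_i^\pm$ take $O(m)$ time. The index $p$ depends only on $x$, and the indices $i^\pm$ only on $x^*$. Merging sorted lists finds all of them in $O(m+N_x+N_{x^*})$ time. Each grid point then needs at most two values $g_i$. □

## 5. Conclusion

For arbitrary finite operators on the line or the plane, the order of a Fitzpatrick function affects the expected cost of its computation only through logarithms. On grids with at least $m^2$ points, that cost is within a power of $\log(mn)$ of the output size.

We have not optimized this power, and it is large. The algorithm of [13] therefore remains preferable for small $n$, and Monge squaring for monotone operators on the line. We leave open whether the random order in Algorithm 3.1 can be avoided, and whether nearly quadratic time is possible for $d\ge3$.
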